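# Nonconvergence of the Partitioned BFGS Method on a Convex Polynomial Decomposition, and a Globally Convergent Modification

Claude

*Autonomous unpublished manuscript*

The partitioned BFGS method preserves sparsity by keeping one small BFGS matrix for each element of a partially separable function. We show that Powell's global convergence theorem for BFGS does not carry over to the undamped partitioned method. There is a uniformly convex polynomial in three variables, written as a sum of three strictly convex polynomial elements, on which the method converges to a nonstationary point for suitable starting points and positive definite initial matrices. This occurs with exact line searches and with Armijo halving, and every step satisfies the strong Wolfe conditions. For uniformly convex objectives with strictly convex $C^2$ elements, neither the dimension nor the maximum element size can be reduced. We then add a vanishing shift to the secant pairs. With Wolfe steps, the modified method converges in function value on every convex $C^2$ decomposition with a bounded level set. If the Hessian of the sum is positive definite at the solution, the element Hessians are locally Lipschitz, and unit steps are tried first, it converges R-superlinearly, even when the element Hessians are singular.

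## 1. Introduction

We consider the problem of minimizing a partially separable function
$$f(x)=\sum_{i=1}^m f_i(U_ix),\qquad x\in R^n,\tag{1}$$
where $U_i\in R^{n_i\times n}$ extracts the few variables on which the element $f_i$ depends. We call (1) a convex decomposition if every $f_i$ is convex. A line search quasi-Newton method takes the steps
$$B_kd_k+g_k=0,\qquad x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$
where $g_k=\nabla f(x_k)$. The BFGS update is
$$\mathcal B(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.\tag{3}$$

Applied to $B_k$ itself, (3) destroys sparsity. Sparse alternatives were proposed by Schubert [2] for equations, and by Toint [3], Fletcher [4], and Yamashita [5] for minimization. Griewank and Toint [6, 7] instead applied (3) to each element separately and assembled the results. Cao [1] globalized Schubert's method and pointed out how little is known about the global behavior of sparse quasi-Newton methods. Two of the three principal works cited there on this subject concern the partitioned BFGS method.

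The benchmark is Powell's theorem [8]: BFGS with Wolfe steps minimizes every convex $C^2$ function with a bounded level set, from any positive definite initial matrix. Toint [9] proved global convergence of a partitioned algorithm on convex decompositions. Griewank [10] extended Powell's theorem to partitioned updating with Lipschitz gradients. He obtained R-superlinear convergence for uniformly convex elements, and he damped the update to cover singular ones. Two questions arise from this work. Does the plain update really need protection when all elements are convex? Can a protected update remain superlinear when the element Hessians are singular at the solution?

We answer both questions affirmatively. Let
$$\phi(t,u)=\tfrac12t^2-t^3u+\tfrac92t^4u^2-27t^5u^3+\Gamma(t^2+u^2)^5,\tag{4}$$
where $\Gamma$ is a sufficiently large constant, and let
$$f(t,u,z)=\phi(t,u)+\phi(u,-t)+\tfrac12z^2.\tag{5}$$
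The three elements are strictly convex, and $f$ is uniformly convex. Theorem 10 shows that every neighborhood of the minimizer contains a point from which the undamped method, with suitable positive definite initial matrices, converges to a nonstationary point. It covers both exact line searches and Armijo halving. Any convergence theorem for convex decompositions must therefore contain a safeguard or a hypothesis that excludes this example. Uniform convexity of the sum and real analyticity of the elements are not enough.

Theorem 13 gives the error bound $(C/k)^{k/3}$ for a shifted update. It assumes a positive definite Hessian of the sum at the solution, locally Lipschitz convex-element Hessians, and a line search that tries the unit step. No element needs to be uniformly convex.

Rotating, self-similar orbits appear in the BFGS counterexamples of Dai [11] and Mascarenhas [12], whose functions are necessarily nonconvex. See also the recent work of Liu et al. [13] on nonconvergence of DFP. Our failure mechanism comes from the partitioning, since ordinary BFGS converges on (5) by Powell's theorem. The shift is adapted from Li and Fukushima [14], and its analysis uses the potential of Byrd and Nocedal [15].

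Section 2 recalls the update and treats the cases in which it cannot fail. Section 3 constructs the counterexample. Section 4 analyzes the shifted algorithm, and Section 5 contains some remarks.

## 2. The Partitioned BFGS Update

Norms are Euclidean. We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and
$$s_{i,k}=U_is_k,\qquad y_{i,k}=\nabla f_i(U_ix_{k+1})-\nabla f_i(U_ix_k).$$
For $0<c_1<c_2<1$, the Wolfe conditions are
$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\tag{6}$$
$$g_{k+1}^Ts_k\ge c_2g_k^Ts_k.\tag{7}$$
The strong Wolfe conditions replace (7) by $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.

**Algorithm 1** (partitioned BFGS).

*Step 0.* Choose $x_0$ and symmetric positive definite matrices $B_{1,0},\dots,B_{m,0}$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise compute $d_k$ from (2) with $B_k=\sum_iU_i^TB_{i,k}U_i$.

*Step 2.* Find $\alpha_k>0$ satisfying (6) and (7), and form $x_{k+1}$.

*Step 3.* For each $i$, put $B_{i,k+1}=\mathcal B(B_{i,k},s_{i,k},y_{i,k})$ if $y_{i,k}^Ts_{i,k}>0$, and $B_{i,k+1}=B_{i,k}$ otherwise.

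*Step 4.* Increase $k$ by one and return to Step 1.

**Assumption 2.** Each $f_i$ is convex and $C^2$ on $R^{n_i}$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

Boundedness of $\Omega$ implies that the $U_i$ have no common nonzero null vector, so $B_k$ is positive definite. Let $L$ bound the Hessian of $f$ on $\Omega$ and that of each $f_i$ on $U_i\Omega$. Averaging the Hessian over a step gives $\|y_{i,k}\|^2\le L\,y_{i,k}^Ts_{i,k}$. The letters $C$ and $c$ denote positive constants independent of $k$. Convergence statements concern runs that do not stop.

For $B\succ0$ and $y^Ts>0$, the matrix $B^+=\mathcal B(B,s,y)$ is positive definite and satisfies the standard identities
$$\operatorname{tr}B^+=\operatorname{tr}B-\frac{\|Bs\|^2}{s^TBs}+\frac{\|y\|^2}{y^Ts},\qquad \det B^+=\det B\,\frac{y^Ts}{s^TBs}.\tag{8}$$
In two dimensions, with the rotation $Q(t,u)=(u,-t)$, we also have
$$B^+=\frac{yy^T}{y^Ts}+\frac{\det B}{s^TBs}\,(Qs)(Qs)^T.\tag{9}$$

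Put $\pi_{i,k}=\|B_{i,k}s_{i,k}\|^2/s_{i,k}^TB_{i,k}s_{i,k}$, with $\pi_{i,k}=0$ if $s_{i,k}=0$, and let $\pi_k=\sum_i\pi_{i,k}$. The Cauchy–Schwarz inequality gives
$$\|B_ks_k\|^2\le C\pi_k\,s_k^TB_ks_k.\tag{10}$$

The following result shows how large a counterexample has to be.

**Theorem 3.** *Let Assumption 2 hold, let $f$ be uniformly convex, and let every $f_i$ be strictly convex. If $n\le2$, or if every $n_i=1$, then the iterates of Algorithm 1 converge to the minimizer.*

*Proof.* Suppose not. Since $f(x_k)$ decreases, $\|g_k\|$ is then bounded away from zero. Uniform convexity and (6) give
$$c\|s_k\|^2\le-g_k^Ts_k\le\frac{f(x_k)-f(x_{k+1})}{c_1},$$
so $s_k\to0$. Let $\vartheta_k$ be the angle between $s_k$ and $-g_k$. By (7), $(1-c_2)\|g_k\|\cos\vartheta_k\le L\|s_k\|$. Hence $\cos\vartheta_k\to0$.

Suppose that every $n_i=1$. Then $B_{i,k}$ is either its initial value or the mean of $f_i''$ over the last step that changed $U_ix$. Thus either it is eventually a positive constant, or $B_{i,k}-f_i''(U_ix_k)\to0$. It follows that $B_k$ is bounded and $B_k\succeq c\nabla^2f(x_k)-o(1)I$. The condition numbers of $B_k$ are bounded, which contradicts $\cos\vartheta_k\to0$.

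The case $n=1$ is immediate, so let $n=2$. The unit vectors $\hat s_k=s_k/\|s_k\|$ become orthogonal to $g_k$, and $g_{k+1}-g_k\to0$. Therefore $\hat s_{k+1}=\pm\hat s_k+o(1)$. By strict convexity, every element with $s_{i,k}\ne0$ is updated, so $B_{k+1}s_k=y_k$. For large $k$,
$$\hat s_{k+1}^TB_{k+1}\hat s_{k+1}\ge\frac{(y_k^T\hat s_{k+1})^2}{y_k^Ts_k}\ge c.$$
Now (10) gives $\pi_k\ge c/\cos^2\vartheta_k\to\infty$. But the trace identity in (8) gives $\sum_{k<l}\pi_k\le C+mLl$, a contradiction. □

## 3. The Counterexample

The idea is as follows. Near the origin, the Hessian of $\phi$ has almost rank one, and its approximate null direction changes with $t$. A step along the current null direction produces almost no change of gradient. The element matrix, however, stores a slightly different null direction, so the update erases nearly all of its curvature. The next search direction is then very long and the accepted step length is very small. That step restores the damaged matrix, but it damages the other copy of $\phi$ in the same way. The step lengths are summable, and $z$ never reaches zero.

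### 3.1. The elements

Write $v=(t,u)$ and $\Phi(v)=\phi(v)+\phi(Qv)$. Since $\phi$ is even and $Q^2=-I$, we have $\Phi(Qv)=\Phi(v)$.

**Lemma 4.** *If $\Gamma$ is sufficiently large, then $\nabla^2\phi(v)\succeq\|v\|^8I$ for all $v$. The function $\phi$ is strictly convex, and (5) is uniformly convex with minimizer $0$. As $v\to0$,*
$$\phi_{tt}=1+O(\|v\|^2),\qquad \phi_{tu}=-3t^2+O(\|v\|^4),\qquad \det\nabla^2\phi=O(\|v\|^8),\tag{11}$$
*and $\nabla^2\Phi(v)=I+O(\|v\|^2)$.*

*Proof.* Let $\phi_0$ be (4) without its last term, and put $q=tu$. Then
$$\nabla^2\phi_0=\begin{pmatrix}1-6q+54q^2-540q^3&-t^2(3-36q+405q^2)\\-t^2(3-36q+405q^2)&t^4(9-162q)\end{pmatrix}.$$
Both products in the determinant equal $t^4(9-216q+O(q^2))$. Hence $\det\nabla^2\phi_0=O(\|v\|^8)$, which proves (11).

Near the origin, the larger eigenvalue of $\nabla^2\phi_0$ is at least $1/2$, so the smaller is at least $-C\|v\|^8$. The same lower bound holds away from the origin, since the entries have degree at most six. As $\nabla^2\|v\|^{10}\succeq10\|v\|^8I$, the first assertion follows, and so does strict convexity. Finally, $\nabla^2\Phi$ equals $I+O(\|v\|^2)$ near the origin and dominates $2\|v\|^8I$ everywhere. □

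Fix such a $\Gamma$. Near the origin we may use $\xi=\phi_t$ and $u$ as coordinates. Define
$$\tau=\frac1{\phi_{tt}},\qquad h=-\frac{\phi_{tu}}{\phi_{tt}},\qquad \nu=\frac{\det\nabla^2\phi}{\phi_{tt}}.$$
The Schur complement $\nu$ is at least the smallest eigenvalue of $\nabla^2\phi$. Lemma 4 therefore gives
$$\tau=1+O(\|v\|^2),\qquad h=3\xi^2+O(\|v\|^4),\qquad \|v\|^8\le\nu\le C\|v\|^8.\tag{12}$$

**Lemma 5.** *Let $e$ be the difference of two points near the origin, and let $y$ be the corresponding difference of $\nabla\phi$. Let bars denote means over the segment joining the points in the coordinates $(\xi,u)$. Then*
$$e_1=\bar\tau y_1+\bar he_2,\qquad y_2=-\bar hy_1+\bar\nu e_2,\qquad y^Te=\bar\tau y_1^2+\bar\nu e_2^2.\tag{13}$$

*Proof.* Integrate $dt=\tau\,d\xi+h\,du$ and $d\phi_u=-h\,d\xi+\nu\,du$ along the segment. The third identity follows from the first two. □

### 3.2. Candidate orbits

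Fix $p=2^{-j}$ with an integer $j\ge1$, and set
$$\kappa=p^{-2}-1-2p^2,\qquad \lambda=\frac{\kappa(1+p^2)}p,\qquad \zeta=\Big(\frac{p^3}{\kappa}\Big)^{1/2},\qquad r_k=rp^k.\tag{14}$$
Let $\mathcal K$ be the set of sequences $(\eta_k,\theta_k,z_k)_{k\ge0}$ such that
$$|\eta_k|\le r_k,\qquad \theta_-\le\theta_k\le\theta_+,\qquad \zeta\le z_k\le\zeta(1+2\lambda r_k^2).\tag{15}$$
The positive constants $\theta_\pm$ are fixed after Lemma 6, and $r>0$ is then taken sufficiently small. All estimates below are uniform in $k$, in $r$, and over $\mathcal K$. Their constants may depend on $\Gamma$, $p$, and $\theta_\pm$.

Given a member of $\mathcal K$, put
$$a_k=r_k(1+\eta_k),\qquad \delta_k=\theta_kr_k^6,\qquad \delta_{-1}=0,\qquad \ell_k=a_k+a_{k+2},$$
and, for $k\ge1$,
$$\epsilon_k=a_{k-1}^2-a_{k-1}a_{k+1}-2a_{k+1}^2=\kappa r_k^2(1+O(r_k)).$$

The map $X(v)=(\phi_t(v),\phi_t(Qv))$ satisfies $X(v)=v+O(\|v\|^3)$ and $X(Qv)=QX(v)$. Using its local inverse, define
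$$v_k=X^{-1}(a_k+\delta_{k-1},\,a_{k+1}),\qquad v_k^+=Q^{-1}v_{k+1},\qquad e_k=v_k^+-v_k.\tag{16}$$
Then $X(v_k^+)=(-a_{k+2},\,a_{k+1}+\delta_k)$, and
$$v_k=(a_k,a_{k+1})+O(r_k^3),\quad v_k^+=(-a_{k+2},a_{k+1})+O(r_k^3),\quad e_k=(-\ell_k,0)+O(r_k^3).\tag{17}$$
The points $v_k$ and $v_k^+$ will be consecutive iterates, viewed in a frame that makes a quarter turn at each iteration. The two copies of $\phi$ have the secant pairs $(e_k,y_k')$ and $(Qe_k,y_k'')$, where
$$y_k'=\nabla\phi(v_k^+)-\nabla\phi(v_k),\qquad y_k''=\nabla\phi(Qv_k^+)-\nabla\phi(Qv_k).$$
Put $\sigma_k=y_k''^TQe_k$ and $b_k=\delta_k^2/\sigma_k$.

**Lemma 6.** *There are constants $m_0,M_0>0$, depending only on $\Gamma$ and $p$, such that for sufficiently small $r$,*
$$m_0r_k^{10}\le\sigma_k\le M_0r_k^{10},\qquad y_k'^Te_k=\ell_k^2(1+O(r_k^2)).\tag{18}$$
*In particular, $cr_k^2\le b_k\le Cr_k^2$. There are vectors $w_k',w_k''$, both of the form $(1,O(r_k^2))$, such that*
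$$\frac{y_k'y_k'^T}{y_k'^Te_k}=(1+O(r_k^2))\,w_k'w_k'^T,\qquad \frac{y_k''y_k''^T}{\sigma_k}=b_kw_k''w_k''^T,\tag{19}$$
*and, for $k\ge1$,*
$$w_{k-1}'^TQe_k=-\epsilon_k\ell_k+O(r_k^5),\qquad w_{k-1}''^Te_k=-\ell_k+O(r_k^3).\tag{20}$$

*Proof.* Obtain $w_k'$ and $w_k''$ by dividing $y_k'$ and $y_k''$ by their first components.

For the first pair, $\xi$ moves from $a_k+\delta_{k-1}$ to $-a_{k+2}$, while $u$ changes by $O(r_k^3)$. By (12),
$$\bar h=a_k^2-a_ka_{k+2}+a_{k+2}^2+O(r_k^4).$$
Now (13) gives the second estimate in (18), the first identity in (19), and
$$w_k'=\big(1,\,-(a_k^2-a_ka_{k+2}+a_{k+2}^2)+O(r_k^4)\big).\tag{21}$$

For the second pair, $\xi$ moves from $a_{k+1}$ to $a_{k+1}+\delta_k$, while $u$ changes by $(Qe_k)_2=\ell_k+O(r_k^3)$. For small $r$, the whole segment satisfies $pr_k/2\le\|v\|\le2r_k$. By (13),
$$\sigma_k=\bar\tau\delta_k^2+\bar\nu\,(Qe_k)_2^2.$$
The second term lies between two positive multiples of $r_k^{10}$, with constants independent of $\theta_\pm$. The first is $O(r_k^{12})$, so it is below $r_k^{10}$ for small $r$. This proves the first estimate in (18).

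On this segment $\bar h=3a_{k+1}^2+O(r_k^4)$. Hence (13) also gives
$$(Qe_k)_1=3a_{k+1}^2\ell_k+O(r_k^5),\qquad (w_k'')_2=-\bar h+\frac{\bar\nu\,(Qe_k)_2}{\delta_k}=O(r_k^2).$$
The second identity in (19) holds because $(y_k'')_1=\delta_k$. The last display, (17), and (21) at index $k-1$ give (20). □

We now fix $\theta_-^2=\kappa pm_0/2$ and $\theta_+^2=2\kappa pM_0$. Define positive definite matrices by
$$P_1=\frac{y_0''y_0''^T}{\sigma_0}+r^{10}I,\qquad R_1=\frac{y_0'y_0'^T}{y_0'^Te_0}+r^{10}I,$$
$$P_{k+1}=\mathcal B(R_k,Qe_k,y_k''),\qquad R_{k+1}=\mathcal B(P_k,e_k,y_k')\qquad(k\ge1).\tag{22}$$
These are exact BFGS updates along the candidate orbit. The next lemma shows that they retain almost nothing beyond the latest secant pair.

**Lemma 7.** *For all $k\ge1$,*
$$P_k=b_{k-1}w_{k-1}''w_{k-1}''^T+O(r_k^4),\qquad R_k=(1+O(r_k^2))\,w_{k-1}'w_{k-1}'^T+O(r_k^9).\tag{23}$$

*Proof.* By (9) and (19), each matrix is the stated rank-one term plus a positive semidefinite remainder. Thus (20) gives
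$$(Qe_k)^TR_kQe_k\ge cr_k^6,\qquad e_k^TP_ke_k\ge cr_k^4,\tag{24}$$
regardless of the size of the remainders.

We claim that $\det R_k\le r_k^8$ and $\det P_k\le r_k^{11}$. This holds for $k=1$ and small $r$, because $\det R_1=O(r^{10})$ and $\det P_1=O(r^{12})$. If it holds at $k$, then (8), (18), and (24) give
$$\det P_{k+1}\le Cr_k^{8+10-6}\le r_{k+1}^{11},\qquad \det R_{k+1}\le Cr_k^{11+2-4}\le r_{k+1}^8.$$
The constant $C$ does not depend on $k$, so the claim follows for small $r$.

By (9) and (24), the remainders in $P_{k+1}$ and $R_{k+1}$ have norms $O(r_k^{8+2-6})$ and $O(r_k^{11+2-4})$, respectively. For $k=1$, (23) holds by definition. □

### 3.3. An exact orbit

We treat two line searches together. The exact search (E) minimizes $f$ along $d_k$. The halving search (H) takes the first of $1,\frac12,\frac14,\dots$ that satisfies (6). For a candidate orbit, define
$$\alpha_k=\frac{\nabla\Phi(v_k^+)^Te_k}{z_kz_{k+1}}\quad\text{in case (E)},\qquad \alpha_k=\lambda r_k^2\quad\text{in case (H)}.\tag{25}$$
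We choose $r$ so that $\lambda r^2=2^{-N}$ for a large integer $N$. In case (H), every $\alpha_k$ is then a power of $1/2$.

By (17), $\nabla\Phi(v_k^+)^Te_k=a_{k+2}\ell_k+O(r_k^4)$. Since $\lambda\zeta^2=p^2(1+p^2)$, in both cases
$$\alpha_k=\lambda r_k^2(1+O(r_k)),\qquad \nabla\Phi(v_k^+)^Te_k-\alpha_kz_kz_{k+1}=O(r_k^3).\tag{26}$$

It remains to enforce the quasi-Newton equation. Its defect in the rotating frame is
$$E_k=(P_k+Q^TR_kQ)e_k+\alpha_k\nabla\Phi(v_k),\qquad k\ge1.$$

**Lemma 8.** *Put $A=(2p^{-2}-1)/\kappa>2$. Then*
$$b_{k-1}+\frac{(E_k)_1}{\ell_k}=\kappa p\,r_{k-1}^2(1+O(r_k)),\tag{27}$$
$$(E_k)_2=-\kappa(1+p^2)r_k^3\big(A\eta_{k-1}+L_k+O(r_k^2)\big),\tag{28}$$
*where $|L_k|\le Ar_k$.*

*Proof.* By (20) and (23),
$$P_ke_k=(-b_{k-1}\ell_k,0)+O(r_k^5),\qquad Q^TR_kQe_k=(0,-\epsilon_k\ell_k)+O(r_k^5).$$
Together with (17) and (26), this yields
$$E_k=\big(-b_{k-1}\ell_k+\alpha_ka_k,\ -\epsilon_k\ell_k+\alpha_ka_{k+1}\big)+O(r_k^5).\tag{29}$$
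The first component gives (27), since $\lambda p^2/(1+p^2)=\kappa p$.

For the second component, put $\bar\eta_k=(\eta_k+p^2\eta_{k+2})/(1+p^2)$. Then
$$\ell_k=(1+p^2)r_k(1+\bar\eta_k),\qquad \epsilon_k=\kappa r_k^2\big(1+A\eta_{k-1}+(2-A)\eta_{k+1}+O(r_k^2)\big).$$
In case (E), we also have $\alpha_k=\lambda r_k^2(1+\eta_{k+2}+\bar\eta_k+O(r_k^2))$. The leading terms in (29) cancel because $\lambda p=\kappa(1+p^2)$. We obtain (28) with
$$L_k=(1-A)\eta_{k+1}-\eta_{k+2}\quad\text{in case (E)},\qquad L_k=(1-A)\eta_{k+1}+\bar\eta_k\quad\text{in case (H)}.$$
In each case, $|L_k|\le(A-1)r_k+r_k=Ar_k$. □

**Lemma 9.** *In either case, for sufficiently small $r$, some member of $\mathcal K$ satisfies $E_k=0$ and $z_{k+1}=(1-\alpha_k)z_k$ for all $k\ge1$.*

*Proof.* Define a map $(\eta,\theta,z)\mapsto(\tilde\eta,\tilde\theta,\tilde z)$ on $\mathcal K$ by
$$\tilde\eta_{k-1}=\eta_{k-1}+\frac{(E_k)_2}{A\kappa(1+p^2)r_k^3},\qquad \tilde\theta_{k-1}=\frac1{r_{k-1}^6}\left[\sigma_{k-1}\Big(b_{k-1}+\frac{(E_k)_1}{\ell_k}\Big)\right]^{1/2}\qquad(k\ge1),$$
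$$\tilde z_k=\zeta+\sum_{l\ge k}\alpha_lz_l\qquad(k\ge0).$$

By (28), $|\tilde\eta_{k-1}|\le r_k+O(r_k^2)\le r_{k-1}$. By (18) and (27), the expression under the square root is positive and $\theta_-\le\tilde\theta_{k-1}\le\theta_+$. By (26),
$$0\le\tilde z_k-\zeta=\frac{\lambda\zeta r_k^2}{1-p^2}(1+O(r))\le2\lambda\zeta r_k^2.$$
Thus the map sends $\mathcal K$ into itself.

In the product topology, $\mathcal K$ is compact and convex. Each $\tilde\eta_k$ and $\tilde\theta_k$ is a continuous function of finitely many coordinates, and each $\tilde z_k$ is a uniformly convergent series of such functions. The map is therefore continuous.

The Schauder–Tychonoff theorem [16] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At such a point, $\tilde\eta=\eta$ gives $(E_k)_2=0$. Since $\sigma_{k-1}b_{k-1}=\delta_{k-1}^2$, the equation $\tilde\theta=\theta$ gives $(E_k)_1=0$. Finally, $\tilde z=z$ gives $z_k-z_{k+1}=\alpha_kz_k$. □

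We can now prove the main result.

**Theorem 10.** *Let $f$ be given by (4) and (5), with $\Gamma$ as in Lemma 4 and with the three elements displayed in (5). Fix $0<c_1<1/2$, $c_1<c_2<1$, and either line search (E) or (H). Every neighborhood of the minimizer contains a starting point for which, with suitable positive definite initial matrices, Algorithm 1 has the following properties.*

*(i) Every step satisfies the strong Wolfe conditions.*

*(ii) We have $y_{i,k}^Ts_{i,k}>0$ for all $i$ and $k$, so no update is skipped.*

*(iii) The iterates converge to a point $(0,0,\zeta)$ with $\zeta>0$, and $\|g_k\|\to\zeta$.*

*Proof.* Take the sequence from Lemma 9, and number the iterations from $k=1$. Define
$$x_k=(Q^{-k}v_k,z_k),\qquad B_{3,k}=1,\qquad (B_{1,k},B_{2,k})=\begin{cases}(P_k,R_k),&k\text{ even},\\(R_k,P_k),&k\text{ odd}.\end{cases}$$
Then $s_k=(Q^{-k}e_k,-\alpha_kz_k)$.

Because $\phi$ is even, the element with matrix $P_k$ has the secant pair $\pm(e_k,y_k')$, and the element with matrix $R_k$ has the pair $\pm(Qe_k,y_k'')$. The signs do not affect (3). Hence (22) is exactly Step 3 for the first two elements. The third element has $y_{3,k}=s_{3,k}\ne0$, so its matrix remains $1$. Together with (18), this proves (ii).

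After conjugation by $Q^k$, the leading $2\times2$ block of $B_k$ is $P_k+Q^TR_kQ$. In the same frame, the corresponding part of $g_k$ is $\nabla\Phi(v_k)$. Lemma 9 therefore says that $B_ks_k+\alpha_kg_k=0$, which is (2).

We next verify the line searches. The second expression in (26) is $g_{k+1}^Ts_k$. In case (E) it vanishes, so $\alpha_k$ is the exact step length. In both cases it is $O(r)\|s_k\|^2$, and $\nabla^2f=I+O(r^2)$ on the segment from $x_k$ to $x_k+2s_k$. Consequently,
$$\frac{d}{d\beta}f(x_k+\beta s_k)=\|s_k\|^2(\beta-1+O(r)),\qquad 0\le\beta\le2.$$
For small $r$, the value $\beta=1$ satisfies the strong Wolfe conditions, which proves (i). The value $\beta=2$ violates (6), and by convexity so does every larger value. In case (H), $\alpha_k$ is a power of $1/2$ smaller than one, so it is precisely the accepted step length.

Finally, $v_k\to0$ and $z_k\to\zeta$, which proves (iii). By (14), $\zeta\to0$ as $p\to0$. Choosing first $p$ and then $r$ small places the starting point in any prescribed neighborhood of the origin. □

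## 4. The Shifted Algorithm

In the example, the curvature that an element records along alternate steps decreases geometrically. We now prevent this by a shift that vanishes slowly.

**Algorithm 11.** Proceed as in Algorithm 1, but replace Step 3 by the following.

*Step 3′.* Put $\gamma_k=\min_{l\le k}\|g_l\|$ and
$$\mu_k=\max\left\{(k+1)^{-1/3},\ \frac1{\ln(e+1/\gamma_k)}\right\}.\tag{30}$$
If $s_{i,k}\neq0$, put $B_{i,k+1}=\mathcal B(B_{i,k},s_{i,k},\hat y_{i,k})$, where $\hat y_{i,k}=y_{i,k}+\mu_ks_{i,k}$. Otherwise keep $B_{i,k}$.

The sequence $\{\mu_k\}$ is nonincreasing and lies in $(0,1]$. The modification needs no additional evaluations or problem constants, and it preserves sparsity and positive definiteness.

Let $\Delta_k=f(x_k)-\min f$. We use the Byrd–Nocedal potential $\psi(B)=\operatorname{tr}(B-I)-\ln\det B\ge0$. By (8),
$$\psi(\mathcal B(B,s,y))=\psi(B)+\frac{\|y\|^2}{y^Ts}-\frac{\|Bs\|^2}{s^TBs}-\ln\frac{y^Ts}{s^TBs}.\tag{31}$$

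**Lemma 12.** *Let Assumption 2 hold. For every $l\ge1$, at least half of the indices $k<l$ in Algorithm 11 satisfy*
$$\Delta_k-\Delta_{k+1}\ge c\,\mu_l^{4m}\|g_k\|^2.\tag{32}$$

*Proof.* Put $\varrho_{i,k}=\hat y_{i,k}^Ts_{i,k}/s_{i,k}^TB_{i,k}s_{i,k}$, with $\varrho_{i,k}=1$ if $s_{i,k}=0$. Write $\ln^+=\max\{\ln,0\}$. For an updated element,
$$\frac{\|\hat y_{i,k}\|^2}{\hat y_{i,k}^Ts_{i,k}}\le L+1,\qquad \varrho_{i,k}\ge\frac{\mu_k}{\pi_{i,k}}.$$
The second inequality implies $\ln^+(1/\varrho_{i,k})\le\ln(1/\mu_k)+\pi_{i,k}/2$. Define
$$T_k=\sum_i\big(\pi_{i,k}/2+\ln^+\varrho_{i,k}\big).$$
Summing (31) gives $\sum_{k<l}T_k\le C+ml(L+1+\ln(1/\mu_l))$. Thus $T_k\le C+2m\ln(1/\mu_l)$ for at least half of the indices $k<l$.

By (2) and (7),
$$\frac{1-c_2}{\alpha_k}\,s_k^TB_ks_k\le y_k^Ts_k\le e^{T_k}s_k^TB_ks_k,$$
so $\alpha_k\ge(1-c_2)e^{-T_k}$. By (10),
$$-g_k^Ts_k=\frac{s_k^TB_ks_k}{\alpha_k}\ge\frac{\alpha_k\|g_k\|^2}{C\pi_k}\ge ce^{-2T_k}\|g_k\|^2.$$
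Now (6) proves (32). □

**Theorem 13.** *Let Assumption 2 hold, and let $\{x_k\}$ be generated by Algorithm 11.*

*(i) We have $\Delta_k=O\big((\ln k)^{4m}/k\big)$.*

*(ii) Suppose also that $\nabla^2f(x^*)$ is positive definite at a minimizer $x^*$ and that each $\nabla^2f_i$ is Lipschitz near $U_ix^*$. Let $c_1<1/2$, and let the unit step be taken whenever it satisfies the strong Wolfe conditions. Then*
$$\|x_k-x^*\|\le(C/k)^{k/3},\qquad k\ge1.\tag{33}$$
*The matrices $\nabla^2f_i(U_ix^*)$ may all be singular.*

*Proof.* (i) Let $D$ be the diameter of $\Omega$. Convexity gives $\Delta_k\le D\|g_k\|$. At each index satisfying (32), we therefore have $1/\Delta_{k+1}-1/\Delta_k\ge c\mu_l^{4m}$. Hence $\Delta_l\le C/(l\mu_l^{4m})$. Also $\gamma_l\ge\Delta_l/D$. Thus either $\Delta_l\le1/l$ or $1/\mu_l\le\ln(e+Dl)$, and (i) follows.

(ii) We first obtain a preliminary rate. The point $x^*$ is the only stationary point, and the quantities $f(x)-f(x^*)$, $\|x-x^*\|^2$, and $\|\nabla f(x)\|^2$ are comparable on $\Omega$. Put $\Lambda_l=1+\ln(\Delta_0/\Delta_l)$. Lemma 12 gives $\Lambda_l\ge cl\mu_l^{4m}$, while (30) gives $1/\mu_l\le C\Lambda_l$. With $\beta=1/(4m+1)$, it follows that
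$$\|x_l-x^*\|\le C\exp(-cl^\beta),\qquad \mu_l\le Cl^{-\beta}.\tag{34}$$
In particular, the numbers $\varepsilon_k=\max\{\|x_k-x^*\|,\|x_{k+1}-x^*\|\}/\mu_k$ are summable.

Next we compare each element matrix with $M_{i,k}=\nabla^2f_i(U_ix^*)+\mu_kI$. Suppressing indices, put
$$Y=M^{-1/2}BM^{-1/2},\qquad \tilde s=M^{1/2}s,\qquad \tilde y=M^{-1/2}\hat y.$$
The update replaces $Y$ by $Y^+=\mathcal B(Y,\tilde s,\tilde y)$. Since $M\succeq\mu_kI$, the Lipschitz assumption gives $\|\tilde y-\tilde s\|\le C\varepsilon_k\|\tilde s\|$ for large $k$. Define
$$q=\frac{\tilde s^TY\tilde s}{\|\tilde s\|^2},\qquad \pi=\frac{\|Y\tilde s\|^2}{\tilde s^TY\tilde s}\ge q,\qquad \omega=(\pi-q)+(q-1-\ln q)\ge0,$$
with $\omega=0$ if $s=0$. Then (31) yields
$$\psi(Y^+)\le\psi(Y)-\omega+C\varepsilon_k.\tag{35}$$
Moreover, if $s\ne0$ and $\omega\le1$, then
$$\frac{\|(Y-I)\tilde s\|^2}{\|\tilde s\|^2}=q(\pi-q)+(q-1)^2\le C\omega.\tag{36}$$

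We must also account for the change of $M$. With $\rho=\mu_k/\mu_{k+1}\ge1$, we have $M_{i,k+1}\preceq M_{i,k}\preceq\rho M_{i,k+1}$. Replacing $M_{i,k}$ by $M_{i,k+1}$ multiplies the trace of $Y^+$ by at most $\rho$ and does not decrease its determinant. The new potential is therefore at most
$$\rho\,\psi(Y^+)+(\rho-1)(\ln\det Y^++n_i).$$
By (8), $\operatorname{tr}B_{i,k+1}\le C(k+1)$, so (30) gives $\ln\det Y^+\le C\ln(k+2)$.

Let $\Psi_k$ and $\omega_k$ be the sums of $\psi(Y)$ and $\omega$ over the elements. For large $k$, (35) now gives
$$\mu_{k+1}\Psi_{k+1}\le\mu_k(\Psi_k-\omega_k+C\varepsilon_k)+C(\mu_k-\mu_{k+1})\ln(k+2).$$
The last term is summable, by (34) and summation by parts. Hence $\sum_k\mu_k\omega_k<\infty$, and (30) implies
$$\sum_{k<l}\omega_k\le Cl^{1/3}.\tag{37}$$

Finally, put $\chi_k=\omega_k+\mu_k^2+\|x_k-x^*\|^2$ and $G=\nabla^2f(x^*)$. If $\chi_k$ is below a sufficiently small constant, assembling (36) over the elements gives
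$$\|(B_k-G)d_k\|\le C\sqrt{\chi_k}\,\|d_k\|.$$
Since $B_kd_k=-g_k=-G(x_k-x^*)+O(\|x_k-x^*\|^2)$ and $G\succ0$, we obtain
$$\|x_k+d_k-x^*\|\le C\sqrt{\chi_k}\,\|x_k-x^*\|.$$
Write $H_k=(x_k-x^*)^TG(x_k-x^*)$. Up to errors $O(\sqrt{\chi_k})H_k$, the three quantities
$$f(x_k+d_k)-f(x_k),\qquad g_k^Td_k,\qquad \nabla f(x_k+d_k)^Td_k$$
equal $-H_k/2$, $-H_k$, and $0$, respectively. As $c_1<1/2$, the unit step is accepted, and $\Delta_{k+1}\le C\chi_k\Delta_k$. When $\chi_k$ is not small, the same inequality holds with a larger $C$, because $\Delta_{k+1}\le\Delta_k$.

The arithmetic–geometric mean inequality now gives
$$\Delta_l\le\Delta_0\Big(\frac Cl\sum_{k<l}\chi_k\Big)^l.\tag{38}$$
By (34) and (37), the expression in parentheses tends to zero. Thus $\Delta_l\le e^{-l}$ for large $l$, and so $\mu_l=(l+1)^{-1/3}$ for large $l$. It follows that $\sum_{k<l}\chi_k\le Cl^{1/3}$. Substitution in (38) proves (33). □

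## 5. Remarks

The example extends to every $n\ge3$ by adding quadratic elements in new variables that start at zero. By Theorem 3, it has the smallest possible dimension and maximum element size among uniformly convex problems with strictly convex $C^2$ elements. Its initial matrices can be made identities by changing the internal variables of the elements. Indeed, replacing $U_i$ by $B_{i,0}^{1/2}U_i$ and $f_i$ by $f_i\circ B_{i,0}^{-1/2}$ leaves the iterates unchanged.

The initial data in Theorem 10 are specially chosen, and we do not claim that they fill an open set. Any fixed number of iterations does depend continuously on the data near this orbit, so for every $N$ there is an open set of data on which the method stalls for at least $N$ iterations. Whether the undamped method converges for almost all initial data is not settled here.

Our proofs do not use [9, 10], and we have not compared their technical hypotheses with the example. Theorem 10 concerns Algorithm 1 exactly as stated. For the shifted method, we have proved R-superlinear convergence but not Q-superlinear convergence, and we do not know whether the exponent in (33) is sharp. No numerical experiments are reported.
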